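\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{\bfseries An elementary convergence proof for a proximal subgradient algorithm in multiobjective DC-type optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuyen, Dao, and Nghi introduced a proximal subgradient algorithm for minimizing several nonsmooth nonconvex objectives over a closed set, and proved that its cluster points are stationary in the sense of limiting subdifferentials. We give a simpler, self-contained proof of their convergence theorem. All four of its assertions are read from one inequality between function values. Multipliers are needed only at the cluster point, where we construct them by minimizing a sum of exponentials over a compact set. The argument uses neither the nonsmooth sum rule nor the maximum rule, and no extremal or variational principle. It does not need the steps of the algorithm to tend to zero, and it gives stationarity without a lower bound on any objective.
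\end{abstract}

\noindent{\bfseries Keywords:}
DC programming, exponential penalty, multiobjective optimization, optimality conditions, proximal subgradient algorithm.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):}
90C26, 90C29, 49J52, 65K05.

\section{Introduction}

Descent methods in multiobjective optimization improve all objectives together, without weights chosen in advance. Stationarity, however, is a statement about weights: some convex combination of subgradients of the objectives must be balanced by a normal vector to the constraint set. A convergence proof has to produce this combination. When the objectives are nonsmooth and nonconvex and the constraint set is merely closed, this is the substantial part of the proof.

For objectives that are sums of a smooth and a convex function, proximal gradient methods with a max-type subproblem were analyzed in \cite{TFY}. Tuyen, Dao, and Nghi \cite{TDN} extended this scheme to constrained problems of difference-of-convex (DC) type. Their objectives have the form $f_i+g_i-h_i$, with $f_i$ locally Lipschitz, $g_i$ smooth, and $h_i$ weakly convex. Their main result \cite[Theorem~4.2]{TDN} gives simultaneous descent, square summability of the steps, boundedness of the iterates, and stationarity of cluster points. For the last assertion, they apply the sum and maximum rules for limiting subdifferentials to every subproblem, and then pass to the limit in the resulting inclusions. A vector proximal point method is treated along the same lines in \cite{BCLMS}. The two calculus rules are theorems in their own right, obtained in \cite{M06,M18} from the extremal principle.

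In this paper, we take the limit first and look for multipliers afterwards. The limit is then taken in an inequality between real numbers, and it shows that a cluster point minimizes a maximum of Lipschitz functions. One penalty function handles both the maximum and the constraint, and the multipliers are the limits of the relative sizes of its terms. This proves the whole of \cite[Theorem~4.2]{TDN} from the definitions of subgradients and normals. The same lemma gives the necessary optimality condition \cite[Theorem~3.5]{TDN}.

The ideas we combine have well-known sources. Passing to the limit in a surrogate inequality is standard for majorization--minimization methods. We follow Razaviyayn, Hong, and Luo \cite[Theorem~1]{RHL}, who treat one objective on a convex set using directional derivatives; see \cite{CTY} for vector problems with strongly convex surrogates. Multiplier rules were proved by penalization by McShane \cite{McS} and, for nonsmooth data, by Mordukhovich's method of metric approximations (see \cite{M06}). Giving each nonsmooth function its own variable is the usual decoupling device behind sum rules \cite[Chapter~3]{BZ}. Sums of exponentials are a classical substitute for a maximum, and they supply the weights in the proof of Gordan's theorem in \cite[Section~2.2]{BL}. The multiplier rule proved below is also known. Our contribution is the short proof obtained by decoupling and smoothing in one minimization, carried out only at the cluster point.

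Section~\ref{s:prelim} contains the definitions and two elementary inequalities. The multiplier rule is proved in Section~\ref{s:opt}. In Section~\ref{s:algo}, we prove the convergence theorem and compare the argument with the original one. Section~\ref{s:concl} contains closing comments.

\section{Preliminaries}
\label{s:prelim}

We write $I:=\{1,\dots,m\}$ and $\Delta:=\{\lambda\in\mathbb{R}^m_+\mid \sum_{i\in I}\lambda_i=1\}$. The norm on $\mathbb{R}^n$ is Euclidean.

\begin{definition}[See {\cite[Definitions~6.3 and 8.3]{RW}}]
\label{d:sub}
Let $S\subseteq\mathbb{R}^n$ and let $z\in\mathbb{R}^n$.
\begin{enumerate}
\item
For $z\in S$, the \emph{regular normal cone} $\widehat N_S(z)$ consists of the vectors $v$ such that $\langle v,x-z\rangle\leq o(\|x-z\|)$ as $x\to z$ in $S$. The \emph{limiting normal cone} $N_S(z)$ consists of the limits of sequences $v^r\in\widehat N_S(z^r)$ with $z^r\to z$ in $S$.
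\item
For a function $\varphi$ that is finite and continuous near $z$, the \emph{regular subdifferential} $\widehat\partial\varphi(z)$ consists of the vectors $v$ such that $\varphi(x)\geq\varphi(z)+\langle v,x-z\rangle+o(\|x-z\|)$ as $x\to z$. The \emph{limiting subdifferential} $\partial\varphi(z)$ consists of the limits of sequences $v^r\in\widehat\partial\varphi(z^r)$ with $z^r\to z$.
\end{enumerate}
\end{definition}

These are the objects used in \cite{TDN}, where the subdifferentials are introduced in the equivalent epigraphical form \cite[Theorem~8.9]{RW}. If $\psi$ is differentiable at $z$, then its first-order expansion shows that
\begin{align}
z \text{ is a local minimizer of } \varphi+\psi &\quad\Longrightarrow\quad -\nabla\psi(z)\in\widehat\partial\varphi(z), \label{eq:fermat1}\\
z \text{ is a local minimizer of } \psi \text{ on } S &\quad\Longrightarrow\quad -\nabla\psi(z)\in\widehat N_S(z). \label{eq:fermat2}
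\end{align}
If $g$ has an $\ell$-Lipschitz gradient along the segment $[z,x]$, then integration along this segment gives
\begin{align}\label{eq:g}
g(x)\leq g(z)+\langle\nabla g(z),x-z\rangle+\frac{\ell}{2}\|x-z\|^2.
\end{align}

A real-valued function $h$ is \emph{$\beta$-weakly convex} on a convex set if $h+\frac{\beta}{2}\|\cdot\|^2$ is convex there. The next lemma is standard, and we include its proof for completeness.

\begin{lemma}
\label{l:h}
Let $h$ be $\beta$-weakly convex on an open convex set $O$, and let $z\in O$. Then $h$ is continuous on $O$, and $u\in\partial h(z)$ if and only if
\begin{align}\label{eq:h}
\forall x\in O,\quad h(x)\geq h(z)+\langle u,x-z\rangle-\frac{\beta}{2}\|x-z\|^2.
\end{align}
If $z^k\to z$ and $u^k\in\partial h(z^k)$, then a subsequence of $(u^k)$ converges to an element of $\partial h(z)$.
\end{lemma}
\begin{proof}
A finite convex function on $O$ is continuous, and hence so is $h$. For $x\in O$ and $t\in(0,1)$, weak convexity gives
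\begin{align*}
\frac{h(z+t(x-z))-h(z)}{t}\leq h(x)-h(z)+\frac{\beta}{2}\|x-z\|^2.
\end{align*}
Letting $t\downarrow0$ proves \eqref{eq:h} for $u\in\widehat\partial h(z)$. As \eqref{eq:h} is preserved under limits in $(z,u)$, it holds for $u\in\partial h(z)$. Conversely, \eqref{eq:h} implies $u\in\widehat\partial h(z)\subseteq\partial h(z)$. Finally, fix a small $\rho>0$. When $u^k\neq0$ and $k$ is large, apply \eqref{eq:h} to $(z^k,u^k)$ with $x=z^k+\rho u^k/\|u^k\|$. Since $h$ is bounded near $z$, this shows that $(u^k)$ is bounded, and each of its cluster points satisfies \eqref{eq:h}.
\end{proof}

\section{Optimality conditions}
\label{s:opt}

Let $S\subseteq\mathbb{R}^n$ be nonempty and closed, and let $\ell,\beta\geq0$. The problem studied in \cite{TDN} is
\begin{align}\label{eq:MP}
\min_{x\in S}\ (F_1(x),\dots,F_m(x)),\qquad F_i:=f_i+g_i-h_i, \tag{MP}
\end{align}
under the following assumptions for each $i\in I$:
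\begin{itemize}
\item $f_i$ is locally Lipschitz on an open set containing $S$;
\item $g_i$ has an $\ell$-Lipschitz gradient on an open set containing all segments with endpoints in $S$;
\item $h_i$ is $\beta$-weakly convex on an open convex set containing $S$.
\end{itemize}

\begin{remark}
The mention of segments makes explicit a convention of \cite{TDN}, where \eqref{eq:g} is applied to consecutive iterates. We use it for the same purpose only. It is automatic if $S$ is convex, or if the three properties hold on one open set, since the definition of weak convexity in \cite{TDN} forces that set to be convex. Without such a convention, descent can fail. Indeed, take $m=1$, $S=\{0,1\}$, $f_1(x)=-x$, $h_1=0$, and $g_1$ equal to $0$ near $0$ and to $2$ near $1$. Then Algorithm~\ref{algo} below, with $\gamma_0=1$, moves from $0$ to $1$ and increases $F_1$.
\end{remark}

\begin{definition}[See {\cite[Definitions~3.1 and 3.3]{TDN}}]
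A point $\bar x\in S$ is a \emph{local weak Pareto solution} of \eqref{eq:MP} if $\max_{i\in I}(F_i(x)-F_i(\bar x))\geq0$ for all $x\in S$ near $\bar x$. It is a \emph{stationary point} of \eqref{eq:MP} if, for some $\lambda\in\Delta$,
\begin{align*}
0\in\sum_{i\in I}\lambda_i\big(\partial f_i(\bar x)+\nabla g_i(\bar x)-\partial h_i(\bar x)\big)+N_S(\bar x).
\end{align*}
\end{definition}

We now construct the multipliers.

\begin{lemma}[Multiplier rule]
\label{l:mult}
Let $\bar x\in S$ and, for $i\in I$, let $\varphi_i:=f_i+q_i$, where $q_i$ is continuously differentiable near $\bar x$ and $\varphi_i(\bar x)=0$. If $\max_{i\in I}\varphi_i(x)\geq0$ for all $x\in S$ near $\bar x$, then, for some $\lambda\in\Delta$,
\begin{align*}
0\in\sum_{i\in I}\lambda_i\big(\partial f_i(\bar x)+\nabla q_i(\bar x)\big)+N_S(\bar x).
\end{align*}
\end{lemma}
\begin{proof}
Adding $\|\cdot-\bar x\|^2$ to every $q_i$ changes neither $q_i(\bar x)$ nor $\nabla q_i(\bar x)$. We may thus assume that, for a small closed ball $B$ centered at $\bar x$, every $\varphi_i$ is $L$-Lipschitz on $B$ and $\max_{i\in I}\varphi_i\geq\|\cdot-\bar x\|^2$ on $S\cap B$. For $r=1,2,\dots$, let $(x^r,y_1^r,\dots,y_m^r)$ minimize
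\begin{align*}
P_r(x,y_1,\dots,y_m):=\sum_{i\in I}\exp\big(r\varphi_i(y_i)+r^2\|x-y_i\|^2\big)
\end{align*}
over the compact set $(S\cap B)\times B^m$. At this minimizer, let $\lambda_i^r$ be the $i$th term divided by the whole sum, and set $v_i^r:=2r(x^r-y_i^r)$.

Since $y_i$ occurs only in the $i$th term, $y_i^r$ minimizes $\varphi_i+r\|x^r-\cdot\|^2$ on $B$. Comparison with the point $x^r$ gives $r\|x^r-y_i^r\|^2\leq L\|x^r-y_i^r\|$, so $\|x^r-y_i^r\|\leq L/r$. Since $P_r(\bar x,\dots,\bar x)=m$, no term exceeds $m$ at the minimizer, so $\varphi_i(y_i^r)\leq(\ln m)/r$. Therefore
\begin{align*}
\|x^r-\bar x\|^2\leq\max_{i\in I}\varphi_i(x^r)\leq\frac{\ln m+L^2}{r}.
\end{align*}
Thus $x^r$ and all $y_i^r$ tend to $\bar x$, and they lie in the interior of $B$ for large $r$.

At the minimizer, $\nabla_xP_r=rP_r\sum_{i\in I}\lambda_i^rv_i^r$. By \eqref{eq:fermat1} and \eqref{eq:fermat2}, minimality in $y_i$ and in $x$ gives, for large $r$,
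\begin{align*}
v_i^r-\nabla q_i(y_i^r)\in\widehat\partial f_i(y_i^r)
\qquad\text{and}\qquad
-\sum_{i\in I}\lambda_i^rv_i^r\in\widehat N_S(x^r).
\end{align*}
As $\lambda^r\in\Delta$ and $\|v_i^r\|\leq2L$, along a subsequence $\lambda^r\to\lambda\in\Delta$ and $v_i^r\to v_i$ for all $i\in I$. By Definition~\ref{d:sub}, $v_i\in\partial f_i(\bar x)+\nabla q_i(\bar x)$ and $-\sum_{i\in I}\lambda_iv_i\in N_S(\bar x)$.
\end{proof}

The next result is not needed for the convergence theorem. It follows from Lemma~\ref{l:mult} by the linearization of $h_i$ used in \cite{TDN}.

\begin{theorem}[Necessary optimality condition, {\cite[Theorem~3.5]{TDN}}]
Every local weak Pareto solution $\bar x$ of \eqref{eq:MP} is a stationary point. Here the functions $g_i$ need only be continuously differentiable near $\bar x$.
\end{theorem}
\begin{proof}
The convex function $h_i+\frac\beta2\|\cdot\|^2$ has a subgradient $w_i$ at $\bar x$. Then $u_i:=w_i-\beta\bar x$ satisfies \eqref{eq:h} for $h_i$ at $\bar x$, so $u_i\in\partial h_i(\bar x)$. Set
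\begin{align*}
q_i(x):=g_i(x)-g_i(\bar x)-f_i(\bar x)-\langle u_i,x-\bar x\rangle+\frac\beta2\|x-\bar x\|^2.
\end{align*}
By \eqref{eq:h}, $f_i+q_i\geq F_i-F_i(\bar x)$ on $S$, with equality at $\bar x$. Lemma~\ref{l:mult} applies, with $\nabla q_i(\bar x)=\nabla g_i(\bar x)-u_i$.
\end{proof}

\section{The algorithm and its convergence}
\label{s:algo}

We recall the method of \cite{TDN}. As there, the convergence theorem concerns any infinite sequence that it generates.

\begin{algorithm}[{\cite[Algorithm~1]{TDN}}]
\label{algo}
Fix $x^0\in S$ and $\bar\gamma>0$ with $\bar\gamma(\ell+\beta)<1$. For $k=0,1,\dots$, choose $\gamma_k\in(0,\bar\gamma]$ and $u_i^k\in\partial h_i(x^k)$, $i\in I$, and take as $x^{k+1}$ a minimizer over $S$ of
\begin{align*}
M_k(x):=\max_{i\in I}\Big(f_i(x)-f_i(x^k)+\langle\nabla g_i(x^k)-u_i^k,x-x^k\rangle\Big)+\frac{1}{2\gamma_k}\|x-x^k\|^2.
\end{align*}
\end{algorithm}

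The following is \cite[Theorem~4.2]{TDN}, except that \ref{t:4} no longer assumes that some $F_i$ is bounded below on $S$.

\begin{theorem}
\label{t:main}
Let $(x^k)_{k\in\mathbb{N}}$ be generated by Algorithm~\ref{algo}, and set $c_k:=\frac{1}{2\gamma_k}-\frac{\ell+\beta}{2}$.
\begin{enumerate}
\item\label{t:1}
$F_i(x^{k+1})+c_k\|x^{k+1}-x^k\|^2\leq F_i(x^k)$ for every $i\in I$ and $k\in\mathbb{N}$.
\item\label{t:2}
If some $F_i$ is bounded below on $S$, then $\sum_{k}\|x^{k+1}-x^k\|^2<+\infty$, and so $x^{k+1}-x^k\to0$.
\item\label{t:3}
If $\{x\in S\mid F_i(x)\leq F_i(x^0)\}$ is bounded for some $i\in I$, then $(x^k)_{k\in\mathbb{N}}$ is bounded.
\item\label{t:4}
If $\liminf_{k\to+\infty}\gamma_k>0$, then all cluster points of $(x^k)_{k\in\mathbb{N}}$ are stationary points of \eqref{eq:MP}.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:g}, \eqref{eq:h}, and the choice of $x^{k+1}$, for all $i\in I$ and $k\in\mathbb{N}$,
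\begin{align}\label{eq:key}
\forall x\in S,\quad F_i(x^{k+1})-F_i(x^k)+c_k\|x^{k+1}-x^k\|^2\leq M_k(x^{k+1})\leq M_k(x).
\end{align}

\ref{t:1}--\ref{t:3}: Since $M_k(x^k)=0$, taking $x=x^k$ gives \ref{t:1}. As $c_k\geq\frac{1}{2\bar\gamma}-\frac{\ell+\beta}{2}>0$, summing \ref{t:1} over $k$ gives \ref{t:2}. It also gives $F_i(x^k)\leq F_i(x^0)$, and hence \ref{t:3}.

\ref{t:4}: Here $\gamma:=\inf_k\gamma_k>0$. Let $\bar x$ be a cluster point, which lies in the closed set $S$. By Lemma~\ref{l:h}, along a subsequence $x^k\to\bar x$ and $u_i^k\to\bar u_i\in\partial h_i(\bar x)$ for all $i\in I$. The nonincreasing sequence $(F_1(x^k))_{k\in\mathbb{N}}$ has the cluster point $F_1(\bar x)$, so it converges and $F_1(x^{k+1})-F_1(x^k)\to0$. In \eqref{eq:key} with $i=1$, discard the nonnegative term containing $c_k$, and enlarge $M_k(x)$ by replacing $\gamma_k$ with $\gamma$. For each fixed $x\in S$, the limit along the subsequence is
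\begin{align}\label{eq:limit}
0\leq\max_{i\in I}\Big(f_i(x)\underbrace{{}-f_i(\bar x)+\langle\nabla g_i(\bar x)-\bar u_i,x-\bar x\rangle+\frac{1}{2\gamma}\|x-\bar x\|^2}_{=:\,q_i(x)}\Big).
\end{align}
Since $f_i(\bar x)+q_i(\bar x)=0$ and $\nabla q_i(\bar x)=\nabla g_i(\bar x)-\bar u_i$, Lemma~\ref{l:mult} shows that $\bar x$ is stationary.
\end{proof}

\begin{remark}[Comparison with the original proof]
The argument for \ref{t:1}--\ref{t:3} is that of \cite{TDN}, arranged so that the comparison point $x$ stays free. The simplification is in \ref{t:4}. Both proofs use \eqref{eq:g} and the facts in Lemma~\ref{l:h}. The original proof also relies on
\begin{enumerate}[label=(\alph*)]
\item the limiting sum rule, to separate the constraint from the objective of each subproblem;
\item the limiting maximum rule \cite[Theorem~4.10]{M18}, to obtain weights at each iteration;
\item local boundedness of $\partial f_i$ and closedness of the graphs of $\partial f_i$ and $N_S$, to pass to the limit;
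\item assertion \ref{t:2}, to show that $x^k$ and $x^{k+1}$ have the same limit and that $(x^{k+1}-x^k)/\gamma_k\to0$.
\end{enumerate}
None of these is used above. For a reader who grants (a) and (b), Lemma~\ref{l:mult} is immediate, and the proof of \ref{t:4} is only the passage from \eqref{eq:key} to \eqref{eq:limit}. For a reader who does not, the minimization of $P_r$ replaces both rules and the theory behind them.

Some multiplier rule must be proved or quoted in any proof of \ref{t:4}. Indeed, let $g_i=h_i=0$, let $\bar x$ be a local weak Pareto solution, and intersect $S$ with a small closed ball centered at $\bar x$. Then the constant sequence $x^k=\bar x$ is generated by Algorithm~\ref{algo}, and \ref{t:4} asserts that $0\in\sum_{i\in I}\lambda_i\partial f_i(\bar x)+N_S(\bar x)$ for some $\lambda\in\Delta$.
\end{remark}

The proofs of \ref{t:1}, \ref{t:3}, and \ref{t:4} need only $c_k\geq0$. When $\ell+\beta>0$, these assertions therefore remain true for $\bar\gamma=1/(\ell+\beta)$. At this stepsize, ingredient (d) can actually fail.

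\begin{example}
Let $n=m=1$, $S=\{x\mid |x|\geq1\}$, $f_1=h_1=0$, and $g_1(x)=x^2/2$, so that $\ell=1$ and $\beta=0$. For $\gamma_k=1$, we have $M_k(x)=\frac12\big(x^2-(x^k)^2\big)$, whose minimizers on $S$ are $\pm1$. Hence $x^k=(-1)^k$ is an admissible sequence, and all its steps have length $2$. The proof of Theorem~\ref{t:main}\ref{t:4} applies unchanged and shows that both cluster points are stationary.
\end{example}

\section{Conclusion}
\label{s:concl}

The convergence theorem of \cite{TDN} follows from inequality \eqref{eq:key} and one application of a multiplier rule, which has a short proof from the definitions. The argument also gives \eqref{eq:limit}, which says that each cluster point is a global minimizer over $S$ of a proximal model centered at that point. No optimality condition for the subproblems is used. The same approach may therefore be convenient for other multiobjective methods whose steps are specified by comparing function values.

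\end{document}
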